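\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\D}{\mathcal{D}_{\zeta}}
\newcommand{\Sz}{\mathcal{S}_{\zeta}}
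\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Tight Stationarity Transfer and Repeatability
for Inexact Proximal-Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inexact proximal-gradient step can end farther from stationarity than
it began. For the sum of a smooth convex function and a weakly convex
function, Mei found the exact factor by which the directional-stationarity
measure can grow in one step under a relative residual condition, and
determined when this growth can be repeated. We give short, self-contained
proofs of both results for the full range of parameters. Tightness of the
one-step factor comes from a maximum of two linear functions, and its
closed form comes from the arithmetic-geometric mean inequality. For two
steps, we keep using the subgradient of the starting point after the first
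step has been taken. This replaces the asymptotic analysis of
near-maximizing sequences by one direct inequality, which also gives an
explicit gap between the two-step factor and the square of the one-step
factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A proximal-gradient step for a composite objective $f+g$ linearizes the
smooth term $f$ and solves a regularized subproblem for $g$. When both
terms are convex, the subproblem is solved exactly, and the stepsize is
not too long, the least norm of a subgradient of the objective cannot
increase \cite{THG18,ZZ19}. This can fail when $g$ is only weakly convex or
the subproblem is solved approximately. By what factor can the least norm
then grow in one step, and can it keep growing at that rate?

Mei \cite{Mei26} answered both questions for a smooth convex $f$, a weakly
convex $g$, and a residual bounded relative to the step. The central
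result is a closed formula for the worst one-step factor $C_1^\star$
\cite[Theorem~4.4]{Mei26}. The formula has an endpoint regime and an
interior regime. In the first, the worst $N$-step factor is
$C_N^\star=(C_1^\star)^N$. In the second, $C_2^\star<(C_1^\star)^2$
\cite[Theorems~5.3 and~5.5]{Mei26}. We reprove these three theorems, along
with the threshold for finiteness of $C_1^\star$
\cite[Theorem~4.6]{Mei26}. We know of no earlier proof other than the
original one.

Related work falls into two groups. For exact steps on convex problems,
Taylor, Hendrickx, and Glineur \cite{THG18} found the sharp factor for the
subgradient norm. Zhang and Zhang \cite{ZZ19} refined it by placing the
norm of the proximal-gradient mapping between the input and output
measures; see also \cite{CZ22}. For gradient descent with relative errors,
Vernimmen and Glineur \cite{VG26} bounded the output gradient in terms of
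the objective gap, and Zhao \cite{Zhao26} constructed two-dimensional
extremizers for their one-step bound.

Our one-step upper bound is Mei's, and rests on the same monotonicity and
cocoercivity inequalities. The other two parts of the one-step theorem
become simpler. In \cite{Mei26}, tightness is shown with a family of
quadratic regularizers whose Hessians become unbounded in the interior
regime. We use the classical piecewise linear interpolant of prescribed
subgradients \cite[Section~24]{Roc70}, \cite{THG17}. Here it is a maximum
of two linear functions, and only one sign has to be checked. The closed
form is obtained in \cite{Mei26} by differentiating a ratio, studying an
auxiliary function that controls the sign of the derivative, and solving
for its zero. We take the numerator $\tau$ of the ratio as the variable,
which leaves only the minimization of $\tau+B/\tau$ for a constant $B$.

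The largest saving is in the two-step theorem. The proof in \cite{Mei26}
is by contradiction. It first establishes four vector limits for every
sequence of near-maximizing steps \cite[Lemma~5.4]{Mei26}, using
compactness, near-equality in the triangle inequality, and stability of
projections. It then matches the limiting directions of two consecutive
steps and finds a violation of cyclic monotonicity. We retain Mei's
three-point cyclic inequality, but need none of these limits. The idea is
to estimate the second step with the subgradient chosen \emph{before} the
first step. That subgradient does not involve the component of the first
residual orthogonal to the step, and this component is the only source of
growth beyond the endpoint factor. Reusing a subgradient at a different
point is a familiar device in bundle methods \cite{HUL93}. Here it yields
an explicit two-step gap, whereas \cite{Mei26} shows only that a gap
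exists.

Section~\ref{sec:setting} fixes the setting and states the textbook facts
that we use. Section~\ref{sec:bounds} bounds the stationarity measure at
the two ends of a step. Section~\ref{sec:one} proves the one-step theorem
and the finiteness threshold, and Section~\ref{sec:repeat} proves the two
repeatability theorems. No result of \cite{Mei26} is assumed.

\section{Problem setting and preliminaries}\label{sec:setting}

Fix $\alpha>0$ and $L,\rho,\eta\ge0$, and let $\|\cdot\|$ be the Euclidean
norm. The objective is $\zeta=f+g$, where $f,g:\R^n\to\R$. Our standing
assumptions are that $f$ is convex with an $L$-Lipschitz gradient and that
$g$ is $\rho$-weakly convex, meaning that
$\hg=g+\frac{\rho}{2}\|\cdot\|^2$ is convex. We set
$\hf=f-\frac{\rho}{2}\|\cdot\|^2$, so that $\zeta=\hf+\hg$, and
\[
a=1-\alpha\rho,\qquad \theta=\frac{\alpha L}{2},\qquad c=1-\theta .
\]

Besides the subgradient inequality and the resulting monotonicity of
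$\partial\hg$, we use two standard facts. First, $\partial\hg(\x)$ is
nonempty, compact, and convex, and its support function is the directional
derivative $\hg'(\x;\cdot)$ \cite[Theorem~23.4]{Roc70}. Second, $\nabla f$
is cocoercive \cite[Corollary~18.17]{BC17}: the vector
$\Delta=\nabla f(\z)-\nabla f(\x)$ satisfies
$\|\Delta\|^2\le L\ip{\Delta}{\z-\x}$. Completing the square gives the
equivalent form
\begin{equation}\label{eq:coco}
\bigl\|\Delta-\tfrac L2(\z-\x)\bigr\|\le\tfrac L2\|\z-\x\|.
\end{equation}

\subsection{Directional-stationarity measure}

As in \cite{Mei26}, define
\[
\D(\x)=-\min_{\|\bd\|\le1}\zeta'(\x;\bd),
\qquad
\Sz(\x)=\nabla\hf(\x)+\partial\hg(\x).
\]
The following relation between them is well known.

\begin{lemma}[Least-norm representation]\label{lem:norm}
$\D(\x)=\min\{\|\w\|:\w\in\Sz(\x)\}$.
\end{lemma}

\begin{proof}
Let $\w^\star$ be the element of least norm in $\Sz(\x)$. For
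$\|\bd\|\le1$ we have
$\zeta'(\x;\bd)=\max_{\w\in\Sz(\x)}\ip{\w}{\bd}\ge-\|\w^\star\|$.
Since $\ip{\w}{\w^\star}\ge\|\w^\star\|^2$ on the convex set $\Sz(\x)$,
equality holds at $\bd=-\w^\star/\|\w^\star\|$, or at $\bd=\mathbf0$ if
$\w^\star=\mathbf0$.
\end{proof}

\subsection{Inexact proximal-gradient steps}

A step from $\x$ to $\z$ has displacement $\G=(\x-\z)/\alpha$. A
\emph{residual} of the step is a vector
$\e\in\partial\hg(\z)+\nabla f(\x)-\rho\z-\G$. Substituting
$\rho\z=\rho\x-\alpha\rho\G$, we can write this condition as
\begin{equation}\label{eq:step}
\bv^+:=a\G+\e-\nabla\hf(\x)\in\partial\hg(\z).
\end{equation}
A step with a given residual is \emph{admissible} if
$\|\e\|\le\eta\|\G\|$. For an admissible step, define $s\in[-\eta,\eta]$
and $m$ by
\[
\ip{\e}{\G}=s\|\G\|^2,\qquad m=(a+s)\|\G\|,
\]
with $s=0$ when $\G=\mathbf0$.

\section{Input-output stationarity bounds}\label{sec:bounds}

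All our upper bounds come from two relations, valid for every admissible
step and \emph{every} vector $\bv\in\R^n$:
\begin{align}
\ip{\bv-\bv^+}{\G}&=\ip{\nabla\hf(\x)+\bv}{\G}-m\|\G\|,
\label{eq:in}\\
\|\nabla\hf(\z)+\bv\|&\le\theta\|\G\|+\|\nabla\hf(\x)+\bv+(c-a)\G\|.
\label{eq:out}
\end{align}
The first is the definition of $\bv^+$ paired with $\G$. The second holds
because $\nabla\hf(\z)-\nabla\hf(\x)-(c-a)\G=\Delta+\theta\G$, which has
norm at most $\theta\|\G\|$ by \eqref{eq:coco}.

For $\eta<a$ and $|s|\le\eta$, put
\[
T(s)=\theta+\sqrt{c^2+2cs+\eta^2},\qquad \Phi(s)=\frac{T(s)}{a+s}.
\]
Note that $T(s)\ge\theta+|c+s|\ge1+s\ge a+s>0$, so $\Phi\ge1$. The next
bounds are those of \cite[Theorem~3.3]{Mei26}, with the relative size of
the residual replaced by $\eta$.

\begin{proposition}[Joint bounds]\label{prop:bounds}
If $\eta<a$, every admissible step satisfies
\[
m\le\D(\x),\qquad \D(\z)\le\Phi(s)\,m .
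\]
\end{proposition}

\begin{proof}
Choose $\bv\in\partial\hg(\x)$ with $\|\nabla\hf(\x)+\bv\|=\D(\x)$. The
left side of \eqref{eq:in} is nonnegative by monotonicity, so the
Cauchy-Schwarz inequality gives $m\le\D(\x)$. Taking $\bv=\bv^+$ in
\eqref{eq:out} gives
$\D(\z)\le\theta\|\G\|+\|c\G+\e\|\le T(s)\|\G\|=\Phi(s)m$.
\end{proof}

\section{Tightness and the exact one-step factor}\label{sec:one}

We first show that Proposition~\ref{prop:bounds} cannot be improved, and
then maximize $\Phi$.

\subsection{Tightness of the joint bounds}

The following construction places no restriction on the parameters.

\begin{proposition}[Two-piece construction]\label{prop:example}
Let $n\ge2$, let $\bu,\e\in\R^n$ with $\|\bu\|=1$, and let
$X>\max\{0,\,a+\ip{\e}{\bu}\}$. There are $f,g$ satisfying the standing
assumptions and a step with displacement $\bu$ and residual $\e$ such that
\[
\D(\x)=X,\qquad \D(\z)=\theta+\|c\bu+\e\|.
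\]
\end{proposition}

\begin{proof}
Write $c\bu+\e=\|c\bu+\e\|\,\bom$ with $\|\bom\|=1$. Since $n\ge2$, some
reflection in a hyperplane maps $\bu$ to $\bom$. That is,
$\bom=\bu-2\ip{\bnu}{\bu}\bnu$ for a unit vector $\bnu$. Take
$\x=\frac{\alpha}{2}\bu$, $\z=-\frac{\alpha}{2}\bu$, and
\[
f(\y)=\tfrac L2\ip{\bnu}{\y}^2,\qquad
\hg(\y)=\max\{\ip{\bv}{\y},\ip{\bv^+}{\y}\},
\]
where $\bv=X\bu-\nabla\hf(\x)$ and $\bv^+=a\bu+\e-\nabla\hf(\x)$. Because
$\ip{\bv-\bv^+}{\bu}>0$, only the first piece is active at $\x$ and only
the second at $\z$. Hence \eqref{eq:step} holds and $\Sz(\x)=\{X\bu\}$.
Moreover,
\[
\nabla\hf(\z)-\nabla\hf(\x)=-2\theta\ip{\bnu}{\bu}\bnu+\alpha\rho\bu
=\theta\bom+(c-a)\bu ,
\]
so $\Sz(\z)=\{\theta\bom+c\bu+\e\}$. Now apply Lemma~\ref{lem:norm}.
\end{proof}

\subsection{Exact one-step stationarity-transfer factor}

\begin{definition}[One-step factor]
The factor $C_1^\star$ is the supremum of $\D(\z)/\D(\x)$ over all
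$n\ge2$, all $f,g$ satisfying the standing assumptions, and all admissible
steps with $\G\ne\mathbf0$ and $\D(\x)>0$.
\end{definition}

\begin{theorem}[Exact one-step factor]\label{thm:one}
Let $0\le\eta<a$, and put
\[
J=c(a-\eta)-|c-\eta|\bigl(\theta+|c-\eta|\bigr),\qquad
B=1-\alpha\rho(2-\alpha L)-\eta^2 .
\]
Then
\[
C_1^\star=\max_{|s|\le\eta}\Phi(s)=
\begin{cases}
\dfrac{\theta+|c-\eta|}{a-\eta}, & J\le0,\\[4mm]
\dfrac{c}{\sqrt B-\theta}, & J>0.
\end{cases}
\]
For $J\le0$, the point $s=-\eta$ maximizes $\Phi$. For $J>0$, there is
exactly one maximizer, and it lies in $(-\eta,\eta)$. The value of
$C_1^\star$ is unchanged if the dimension $n\ge2$ is fixed.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:bounds} gives $C_1^\star\le\max\Phi$. Conversely,
given $n\ge2$ and $|s|\le\eta$, apply Proposition~\ref{prop:example} with
$\|\e\|=\eta$ and $\ip{\e}{\bu}=s$. The ratio $\D(\z)/\D(\x)=T(s)/X$ tends
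to $\Phi(s)$ as $X\downarrow a+s$.

It remains to maximize $\Phi$. If $c\le0$, then $J\le0$ and $T$ is
nonincreasing, so the maximum is at $s=-\eta$. Let $c>0$. Then $\tau=T(s)$
increases continuously and strictly from $\tau_0=\theta+|c-\eta|$ to
$1+\eta$. Since $(\tau-\theta)^2=c^2+2cs+\eta^2$ and
$B=2ca+\theta^2-c^2-\eta^2$, we have
\[
2c(a+s)=\tau^2-2\theta\tau+B,
\qquad\text{that is,}\qquad
\frac{2c}{\Phi(s)}=\tau+\frac B\tau-2\theta .
\]
At $s=-\eta$, the first identity turns
$J=c(a-\eta)-(\tau_0-\theta)\tau_0$ into $2J=B-\tau_0^2$.

If $J\le0$, then $\tau+B/\tau$ is increasing for $\tau\ge\tau_0$, so
$\Phi$ is largest at $s=-\eta$. If $J>0$, then
$(1-\eta)^2\le\tau_0^2<B\le1$, so $\eta>0$ and $\tau_0<\sqrt B<1+\eta$.
The remaining assertions follow from $\tau+B/\tau\ge2\sqrt B$, with
equality exactly at $\tau=\sqrt B$.
\end{proof}

As in \cite{Mei26}, the tightness construction also settles the case
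$\eta\ge a$.

\begin{theorem}[Finiteness threshold]\label{thm:threshold}
The factor $C_1^\star$ is finite if and only if $\eta<1-\alpha\rho$. This
remains true if the dimension $n\ge2$ is fixed.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:one}, we need only treat $\eta\ge a$. If $a\le0$, use
Proposition~\ref{prop:example} with $\e=\mathbf0$ and $X\downarrow0$,
noting that $\D(\z)=\theta+|c|\ge1$. If $a>0$, use it with $\|\e\|=a$,
$\ip{\e}{\bu}=s\in(-a,a)$, and $X=2(a+s)$. The component of $c\bu+\e$
orthogonal to $\bu$ has length $\sqrt{a^2-s^2}$. Thus
$\D(\z)/\D(\x)\ge\frac12\sqrt{(a-s)/(a+s)}$, which is unbounded as
$s\downarrow-a$.
\end{proof}

\section{Repeatability and an explicit two-step gap}\label{sec:repeat}

In this section $0\le\eta<a$, and we write
\[
C_-=\Phi(-\eta)=\frac{\theta+|c-\eta|}{a-\eta},\qquad
M=\frac{2a}{a-\eta}.
\]
Then $1\le C_-\le C_1^\star$, and Theorem~\ref{thm:one} shows that
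$C_-<C_1^\star$ exactly when $J>0$. The inequality $C_-\ge1$ also gives,
for $|s|\le\eta$,
\begin{equation}\label{eq:collinear}
\theta+|c+s|\le C_-(a-\eta)+(s+\eta)\le C_-(a+s).
\end{equation}

\begin{definition}[Multi-step factor]
For $N\ge2$, the factor $C_N^\star$ is the supremum of
$\D(\x^N)/\D(\x^0)$ over all $n\ge2$, all $f,g$ satisfying the standing
assumptions, and all chains $\x^0\to\dots\to\x^N$ of admissible steps for
this pair $f,g$ with $\D(\x^0)>0$.
\end{definition}

For the endpoint regime we use Mei's quadratic examples.

\begin{theorem}[Endpoint repeatability]\label{thm:endpoint}
For every $N\ge1$, we have $C_-^N\le C_N^\star\le(C_1^\star)^N$. In
particular, $C_N^\star=(C_1^\star)^N$ if $J\le0$.
\end{theorem}

\begin{proof}
The upper bound follows by iterating Proposition~\ref{prop:bounds}. For
the lower bound, take $\hg=0$ and
$f(\y)=\frac\mu2\|\y\|^2+\ip{\bu}{\y}$, with $\mu\in\{0,L\}$ and
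$\bu\ne\mathbf0$. From any $\x$, the step with
$\G=\nabla\zeta(\x)/(a-\eta)$ and $\e=-\eta\G$ is admissible by
\eqref{eq:step}, and
$\nabla\zeta(\z)=(1-\eta-\alpha\mu)\G=(c-\eta\pm\theta)\G$. For one of the
two values of $\mu$, every such step therefore multiplies $\D$ by $C_-$.
Start at $\x^0=\mathbf0$, where $\nabla\zeta=\bu$.
\end{proof}

In Proposition~\ref{prop:bounds} we applied \eqref{eq:out} to the new
subgradient $\bv^+$. For the interior regime we apply it to the old
subgradient as well.

\begin{theorem}[Interior nonrepeatability with an explicit gap]
\label{thm:two}
We have
\begin{equation}\label{eq:gap}
C_2^\star\le(C_1^\star)^2
\sqrt{1-\left(\frac{C_1^\star-C_-}{C_1^\star+M}\right)^2}.
\end{equation}
In particular, $C_2^\star<(C_1^\star)^2$ if $J>0$.
\end{theorem}

\begin{proof}
Consider admissible steps $\x^0\to\x^1\to\x^2$ with $D:=\D(\x^0)>0$. Let
$\G_k,s_k,m_k,\bv_k^+$ belong to the step from $\x^k$, and put
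$t_k=\|\G_k\|$. Choose $\bv\in\partial\hg(\x^0)$ with
$\|\nabla\hf(\x^0)+\bv\|=D$, and define $\br$ by
\[
\nabla\hf(\x^0)+\bv=(a+s_0)\G_0+\br .
\]
By \eqref{eq:in} and monotonicity,
$\ip{\br}{\G_0}=\ip{\bv-\bv_0^+}{\G_0}\ge0$. Hence
\begin{equation}\label{eq:pyth}
m_0^2+\|\br\|^2\le D^2 .
\end{equation}
By \eqref{eq:out} and \eqref{eq:collinear}, the same $\bv$ satisfies
\begin{equation}\label{eq:old}
\|\nabla\hf(\x^1)+\bv\|\le\theta t_0+\|(c+s_0)\G_0+\br\|
\le C_-m_0+\|\br\|.
\end{equation}
The subgradient inequalities at $\x^1$, $\x^2$, and $\x^0$ give
\[
\ip{\bv_0^+}{\G_0}+\ip{\bv_1^+}{\G_1}
\le\frac{\hg(\x^0)-\hg(\x^2)}{\alpha}
\le\ip{\bv}{\G_0+\G_1},
\]
so $\ip{\bv_1^+-\bv}{\G_1}\le\ip{\br}{\G_0}$. Inserting this and
\eqref{eq:old} into \eqref{eq:in} for the second step yields
\[
m_1t_1=\ip{\nabla\hf(\x^1)+\bv}{\G_1}+\ip{\bv_1^+-\bv}{\G_1}
\le\bigl(C_-m_0+\|\br\|\bigr)t_1+\|\br\|\,t_0 .
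\]
If $m_1>m_0$, then $(a-\eta)t_0<(a+\eta)t_1$, so $t_1>0$ and
$1+t_0/t_1\le M$. Dividing by $t_1$, we obtain
\begin{equation}\label{eq:key}
m_1\le C_-m_0+M\|\br\| .
\end{equation}
If $m_1\le m_0$, then \eqref{eq:key} holds because $C_-\ge1$.

Finally, write $C=C_1^\star$ and $\D(\x^2)=\lambda C^2D$.
Proposition~\ref{prop:bounds} gives
\[
\lambda CD\le m_1\le\D(\x^1)\le Cm_0\le CD .
\]
Thus $0\le\lambda\le1$ and $m_0\ge\lambda D$, and \eqref{eq:pyth} implies
$\|\br\|\le D\sqrt{1-\lambda^2}$. It follows from \eqref{eq:key} that
$\lambda C\le C_-+M\sqrt{1-\lambda^2}$. Adding
$(1-\lambda)C\le C\sqrt{1-\lambda^2}$ gives
\[
0\le C-C_-\le(C+M)\sqrt{1-\lambda^2}.
\]
Solving for $\lambda$ proves \eqref{eq:gap}.
\end{proof}

\begin{remark}[Long-run growth]
Grouping the steps in pairs shows that
$C_N^\star\le C_1^\star(C_2^\star)^{\lfloor N/2\rfloor}$. Here we use that
$\D$ stays zero once it vanishes, by Proposition~\ref{prop:bounds}. Every
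limit point of $(C_N^\star)^{1/N}$ therefore lies in
$[C_-,\sqrt{C_2^\star}\,]$, as in \cite[Corollary~5.6]{Mei26}. For $J>0$,
inequality \eqref{eq:gap} separates this interval from $C_1^\star$ by an
explicit amount.
\end{remark}

\section{Conclusion}

We derived Mei's one-step formula, finiteness threshold, and repeatability
dichotomy from relations \eqref{eq:in} and \eqref{eq:out} and two
elementary families of examples. The two regimes of the formula correspond
to whether $\tau+B/\tau$ has its minimum at the endpoint $\tau_0$ or at
$\sqrt B$. Nonrepeatability reduces to \eqref{eq:pyth} and \eqref{eq:key}:
a nearly worst first step makes $\br$ small, and then $m_1$ cannot be much
larger than $C_-m_0$. We have not optimized the constant in
\eqref{eq:gap}, and our argument does not determine the exact value of
$C_2^\star$ in the interior regime.

\end{document}
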